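# FROM TAIL MINIMAXITY TO EXACT MINIMAXITY IN LOCATION VECTOR PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A location vector $\theta\in R^p$, $p\ge 3$, is estimated from an observation with density $f(x-\theta)$, under a continuous loss $L(\delta-\theta)$. Berger (1976) gave sufficient conditions for tail minimaxity, that is, for the risk to be at most the minimax risk outside a compact set. This paper treats estimators $X+\gamma(X)$ in which $\gamma$ is bounded, is $O(|x|^{-1})$, and has increments $o(|x|^{-1})$ over bounded distances. A flux inequality for $\gamma$ is shown to be necessary and sufficient for such an estimator to lie within $o(|x|^{-1})$ of a tail minimax estimator. The same inequality is necessary and sufficient for it to lie within $o(|x|^{-1})$ of an estimator that beats the best invariant one at every $\theta$. The loss is assumed to have a second order expansion in mean, with an integrable and equicontinuous remainder, and a cross moment matrix is assumed nonsingular. These assumptions are weaker than Berger's. For $L(x)=|x|^q$ and a density bounded near zero, they reduce to finiteness of the risk.

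*Key words and phrases.* Minimax, tail minimax, location vector, shrinkage, nonquadratic loss, moment conditions.

## 1. Introduction

Suppose $X$ has density $f(x-\theta)$ on $R^p$, $p\ge3$, and that the loss is $L(\delta-\theta)$, with $L$ continuous and nonnegative. As in Berger (1976), the problem is parameterized so that $\delta_0(X)=X$ is best invariant, and $\delta_0$ is taken to be minimax with finite risk. For $\delta(x)=x+\gamma(x)$, let $\Delta_\delta(\theta)$ be the risk of $\delta$ minus that of $\delta_0$. Then $\delta$ is minimax when $\Delta_\delta\le0$ everywhere. It is *tail minimax* when $\Delta_\delta\le 0$ outside a compact set.

The inadmissibility of $\delta_0$ goes back to Stein (1956) and James and Stein (1961). Brown (1966) proved it for general losses and densities, under moment conditions, by spreading a small amount of shrinkage over a large region. Explicit minimax estimators have since been found under various structural assumptions:

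- polynomial loss and normal errors (Berger (1978));
- independent coordinates (Shinozaki (1984));
- spherical symmetry and concave loss (Brandwein and Strawderman (1991, 2012));
- sign invariance (Xu (1997)).

For squared error loss, see also Evans and Stark (1996) and Fathi, Goldstein, Reinert and Saumard (2022). The latter paper uses Stein kernels, and questions a step in the former.

The closest earlier result is that of Berger (1976). Using the method later published in Brown (1979), he showed that $\Delta_\delta=\mathcal D\gamma+o(|\theta|^{-2})$, where

$$\mathcal D\gamma=\operatorname{div}(M^t\gamma)+\tfrac12\gamma^t\mathscr L\gamma \tag{1.1}$$

and $M$, $\mathscr L$ are matrices determined by $f$ and $L$. Thus $\mathcal D\gamma\le-\varepsilon|x|^{-2}$ at infinity implies tail minimaxity. He applied this to

$$\gamma(x)=-r(x)Bx/(x^tCx). \tag{1.2}$$

Three matters are left open by that theorem. It gives no control of the risk for moderate $\theta$. It needs a strict margin $\varepsilon$, and so excludes the endpoint $2(p-2)$ of the James–Stein range. It also needs three derivatives of $L$ away from zero and, for $L(x)=|x|^q$, moments of order $\max(3,q+2)$.

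The main result here, Theorem 2, addresses all three. It holds under Assumptions 1 through 4 of Section 2, for every bounded $\gamma$ that is $O(|x|^{-1})$ and has increments $o(|x|^{-1})$ over bounded distances. Call two estimators equivalent if their difference is bounded and $o(|x|^{-1})$. The theorem says that the following are the same:

- $\gamma$ satisfies an integrated form of $\mathcal D\gamma\le o(|x|^{-2})$;
- $\delta$ is equivalent to a tail minimax estimator;
- $\delta$ is equivalent to an estimator with $\Delta<0$ at every $\theta$.

Within this class, therefore, minimax and tail minimax estimators have the same first order behavior at infinity, and that behavior is characterized exactly. For (1.2) with $r(x)\to c$, the criterion is a single matrix inequality, which admits the endpoint.

With one further moment (Assumption 5, still weaker than Berger's conditions), his expansion holds pointwise. Each estimator of his Theorem 2 then becomes minimax after a change on a compact set (Theorem 3). For squared error loss the further moment is the third, and it cannot be lowered. Section 3 gives a density with all moments of order less than 3 for which no positive part James–Stein estimator is tail minimax, although Theorem 2 applies.

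Several familiar devices enter the proofs. The change of scale is in the spirit of Brown (1966), and Theorem 3 is a fairly direct development of it. Writing the linear part of the risk as a divergence is the idea behind Stein's identity and its nonnormal versions. The use of Neumann series at low frequencies is taken from the proof of Wiener's lemma. The step that appears to be new is Lemma 4, in which the error of (1.1) is cancelled, rather than bounded, by an $o(|x|^{-1})$ correction adapted to $f$ and $L$.

The results concern existence and tail behavior. The minimax estimators constructed may gain little near the origin, and discontinuous losses are not covered.

## 2. Theoretical results

Put $Z=X-\theta$. All functions are Borel, gradients are column vectors, $J_h$ is the Jacobian of $h$, and $K$ is a generic constant. A *test function* is a nonnegative $C^\infty$ function with compact support. Derivatives of nonsmooth functions, and inequalities involving them, are meant in the sense of distributions. Let

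$$w(x)=(1+|x|)^{-1},\qquad \|u\|=\sup_x|u(x)|/w(x),$$

and note that

$$w(x+y)\le(1+|y|)\,w(x). \tag{2.1}$$

Suppose $\|u\|<\infty$. Then $u$ is called

- *negligible* if $u=o(w)$ as $|x|\to\infty$;
- *regular* if $\sup_{|y|\le A}|u(x+y)-u(x)|=o(w(x))$ for every $A$;
- *smooth at infinity* if, outside a compact set, its first and second partial derivatives exist and are $o(|x|^{-1})$ and $o(|x|^{-2})$ respectively.

The last property is exactly Assumptions 8 and 9 of Berger (1976). Each of the first and third properties implies the second. A family is *uniformly* negligible, or regular, if its norms are bounded and the $o(w)$ term is uniform over the family. Two estimators are *equivalent* if their difference is negligible.

Fix a probability density $\nu$ in the Schwartz class whose Fourier transform has compact support. Fix also a real Schwartz function $\Phi$ whose transform is 1 on that support, so that $\nu*\Phi=\nu$. By (2.1), convolution with a Schwartz function is bounded in $\|\cdot\|$, and preserves uniform regularity and uniform negligibility. Moreover, $\nu*u-u$ is negligible when $u$ is regular.

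The assumptions involve a function $\psi:R^p\to R^p$, ordinarily the gradient of $L$, and the remainder

$$\rho(z,c)=L(z+c)-L(z)-c^t\psi(z).$$

For $k\in\mathbb Z^p$, let $I_k=k+[0,1)^p$.

**ASSUMPTIONS.**

1. $E(1+|Z|)|\psi(Z)|<\infty$, $E\psi(Z)=0$, and $M=E[\psi(Z)Z^t]$ is nonsingular.
2. $E\rho(Z,c)=\frac12c^t\mathscr Lc+o(|c|^2)$ as $c\to0$, with $\mathscr L$ symmetric and nonnegative definite.
3. For each $\beta<\infty$, $\sum_k(1+|k|)\mu_k<\infty$, where
$$\mu_k=\sup_{0<t\le\beta}t^{-2}E\Big[\sup_{|c|\le t}|\rho(Z,c)|;\ Z\in I_k\Big].$$
4. $\displaystyle\lim_{s\to0}\limsup_{t\to0}t^{-2}E\sup\{|\rho(Z,c)-\rho(Z,c')|:|c|,|c'|\le t,\ |c-c'|\le st\}=0$.
5. (Used only where stated.) $E|Z|^2|\psi(Z)|<\infty$, and $\sum_k|k|^2\mu_k<\infty$ for each $\beta$.

*Discussion of Assumptions.* Given the expansion in Assumption 2, both $E\psi(Z)=0$ and the nonnegativity of $\mathscr L$ follow from $\delta_0$ being best invariant. For smooth $L$, Assumption 3 asks for a first moment weighted by the Hessian of $L$. Assumption 4 is an equicontinuity condition of the kind used for M-estimators. Section 3 shows that Berger's Assumptions 1 through 7 imply all five, and treats a loss that he excludes.

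Write $B_0=(M^t)^{-1}$. For a test function $\phi$, (1.1) means

$$\langle\mathcal D\gamma,\phi\rangle=\int\big\{\tfrac12\phi\,\gamma^t\mathscr L\gamma-\gamma^tM\nabla\phi\big\}\,dx .$$

For $a\ge1$, let $\Delta_h^a(\theta)$ be $a^2$ times the risk difference, at $a\theta$, of the estimator $x+a^{-1}h(x/a)$. Then $\Delta^1_\gamma=\Delta_\delta$, and $\Delta_h^a=T_ah+Q_ah$, where

$$T_ah(\theta)=aE[\psi(Z)^th(\theta+Z/a)],\qquad Q_ah(\theta)=a^2E\rho\big(Z,a^{-1}h(\theta+Z/a)\big).$$

Assumptions 1 through 4 are in force in all the lemmas. For a locally bounded scalar function $u$, let

$$Hu(x)=x\int_0^1t^{p-1}u(tx)\,dt .$$

This is the operator of Poincaré's lemma. It satisfies $\operatorname{div}Hu=u$, since

$$-\int\nabla\phi^tHu\,dx=\int u(y)\int_0^1\frac{d}{dt}\phi(y/t)\,dt\,dy=\int u\phi\,dy .$$

**LEMMA 1.** (i) *If $u$ is bounded and $o(w^2)$, then $Hu$ is negligible.*

(ii) *There are linear operators $R_a$, acting on vector fields of finite norm, such that*

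$$T_ah=\operatorname{div}(M^th+R_ah).$$

*For $h\in C^1$ one has $\|R_ah\|\le\varepsilon_a(\|h\|+\|J_h\|)$, where $\varepsilon_a\to0$ as $a\to\infty$. For fixed $a$, $R_a$ maps uniformly regular families to uniformly negligible ones.*

**PROOF.** If $|u|\le ew^2$ with $e$ bounded and tending to zero, then $|Hu(x)|\le|x|^{-1}\int_0^1t^{p-3}e(tx)\,dt$. Since $p\ge3$, part (i) follows by dominated convergence.

For (ii), let $u$ be scalar with $\|u\|<\infty$, and let $z\in R^p$. Put $u'=u1_{\{|x|\le4|z|\}}$ if $|z|>1$, and $u'=0$ otherwise. Put $u''=u-u'$, and define

$$S_zu(x)=Hu'(x+z)-Hu'(x)+z\int_0^1u''(x+tz)\,dt .$$

Then $\operatorname{div}S_zu=u(\cdot+z)-u$.

Since $|u(y)|\le\|u\|/|y|$ and $p\ge3$, we have $|Hu'(x)|\le\|u\|\min(1,4|z|/|x|)^2$. The first two terms of $S_zu$ vanish for $|z|\le1$. For $|z|>1$ they are at most

$$K\|u\|\min(1,|z|/|x|)^2\le K\|u\|\,|z|\,w(x).$$

Also $|u''(x+tz)|\le2\|u\|w(x)$. For $|z|\le1$ this is (2.1). For $|z|>1$ it holds because $|x|\le\frac54|x+tz|$ wherever $u''(x+tz)\ne0$. Consequently

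$$\|S_zu\|\le K|z|\,\|u\|,\qquad\|S_zu-zu\|\le K|z|\min(1,|z|)(\|u\|+\|\nabla u\|), \tag{2.2}$$

the second bound being for $u\in C^1$. For $|x|>5|z|$ we have $u''=u$ on the segment from $x$ to $x+z$, so

$$|S_zu(x)-zu(x)|\le K\|u\|\,|z|^2|x|^{-2}+|z|\sup_{|y|\le|z|}|u(x+y)-u(x)|. \tag{2.3}$$

Now set

$$R_ah=aE\sum_i\psi_i(Z)\{S_{Z/a}h_i-h_iZ/a\}.$$

The divergence identity follows from $E\psi(Z)=0$ and the definition of $M$. By (2.2), the norm bound holds with $\varepsilon_a=KE[|\psi(Z)||Z|\min(1,|Z|/a)]$, which tends to zero.

For the last assertion, split the expectation at $|Z|=A$. By (2.3), the part with $|Z|\le A$ is $o(w)$ uniformly over the family. By (2.2), the other part has norm at most $K\|h\|E[|\psi(Z)||Z|;|Z|>A]$. Let $A\to\infty$. □

The term $Q_ah$ is considered next. Fix $\alpha>0$ and take $\beta=\alpha$ in Assumption 3. Let $W=K_\alpha\,\nu*w^2$, with $K_\alpha$ so large that $W\ge\alpha^2(1+\sqrt p)^2w^2$. By (2.1), $W\le Kw^2$ and $|\nabla W|\le Kw^3$. Define

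$$\Gamma_a=\sum_k\mu_k\{W(\cdot+k/a)-W\},\qquad F_a=K_\alpha\sum_k\mu_kS_{k/a}(w^2).$$

Assumption 3, (2.2) and (2.3) give

$$\Gamma_a=\operatorname{div}(\nu*F_a),\qquad\|F_a\|\le K/a,\qquad F_a\text{ is negligible}. \tag{2.4}$$

**LEMMA 2.** *Let $(a,\theta,h)$ run through a sequence with $a\ge1$, $\|h\|\le\alpha$ and $w(\theta)/a\to0$. Suppose that, for every $A$,*

$$\sup_{|z|\le A}|h(\theta+z/a)-h(\theta)|=o(w(\theta)). \tag{2.5}$$

*Then, along the sequence,*

$$|Q_ah(\theta)-\tfrac12h(\theta)^t\mathscr Lh(\theta)|\le\Gamma_a(\theta)+o(w(\theta)^2).$$

**PROOF.** By (2.1), $|h(\theta+z/a)|^2\le W(\theta+k/a)$ for $z\in I_k$. The definition of $\mu_k$ therefore gives

$$a^2E\big[|\rho(Z,a^{-1}h(\theta+Z/a))|;Z\in I_k\big]\le\mu_kW(\theta+k/a).$$

With $h(\theta)$ in place of $h(\theta+Z/a)$, the corresponding bound is $\mu_kW(\theta)$.

Fix $A$, let $N=\bigcup_{|k|\le A}I_k$, and put $t=2\alpha w(\theta)/a$, so that $t\to0$. For $Z\in N$, the vectors $a^{-1}h(\theta+Z/a)$ and $a^{-1}h(\theta)$ differ by $o(t)$, uniformly, and eventually both have length at most $t$. By Assumption 4, replacing the first by the second on $\{Z\in N\}$ changes $Q_ah(\theta)$ by $o(a^2t^2)=o(w(\theta)^2)$. Make the same replacement off $N$, using the two bounds above, and apply Assumption 2. The result is

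$$|Q_ah(\theta)-\tfrac12h(\theta)^t\mathscr Lh(\theta)|\le o(w(\theta)^2)+\sum_{|k|>A}\mu_k\{W(\theta+k/a)+W(\theta)\}.$$

The sum equals

$$\Gamma_a(\theta)+2W(\theta)\sum_{|k|>A}\mu_k-\sum_{|k|\le A}\mu_k\{W(\theta+k/a)-W(\theta)\}.$$

The last term is $O(w(\theta)^3/a)=o(w(\theta)^2)$. The middle term is at most $Kw(\theta)^2\sum_{|k|>A}\mu_k$, with $K$ independent of $A$. Let $A\to\infty$. □

**LEMMA 3.** *Suppose Assumption 5 also holds. Let $(a,\theta,h)$ run through a sequence with $a\ge1$, $\|h\|\le\alpha$ and $w(\theta)/a\to0$. Suppose that on the ball $|x-\theta|\le1/(2w(\theta))$, $J_h$ is uniformly $o(aw(\theta))$ and has Lipschitz constant $o(aw(\theta)^2)$. Then*

$$\Delta_h^a(\theta)=\mathcal Dh(\theta)+o(w(\theta)^2).$$

**PROOF.** Write $w$ for $w(\theta)$. The bound on $J_h$ gives (2.5). The $k$th term of $\Gamma_a(\theta)$ is $o(w^2)$, and is at most $K\mu_k(1+|k|)^2w^2$ in absolute value. Hence $\Gamma_a(\theta)=o(w^2)$, and Lemma 2 gives $Q_ah(\theta)=\frac12h(\theta)^t\mathscr Lh(\theta)+o(w^2)$. Next,

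$$T_ah(\theta)-\operatorname{div}(M^th)(\theta)=aE\big[\psi(Z)^t\{h(\theta+Z/a)-h(\theta)-J_h(\theta)Z/a\}\big].$$

By Taylor's theorem, the event $|Z|\le a/(2w)$ contributes $o(w^2)E|\psi(Z)||Z|^2$. On its complement $1\le2w|Z|/a$, so the contribution is at most

$$\{8\alpha w^2/a+2|J_h(\theta)|w/a\}\,E\big[|\psi(Z)||Z|^2;\ |Z|>a/(2w)\big]=o(w^2).\qquad\square$$

**THEOREM 1.** *Let $\delta(x)=x+\gamma(x)$.*

(i) *If Assumptions 1 through 4 hold and $\gamma$ is regular, there is a negligible $\zeta\ge0$ such that, for every test function $\phi$,*

$$\Big|\int\phi\,\Delta_\delta\,d\theta-\langle\mathcal D\gamma,\phi\rangle\Big|\le\int\zeta\,|\nabla\phi|\,dx .$$

(ii) *If Assumptions 1 through 5 hold and $\gamma$ is smooth at infinity, then $\Delta_\delta(\theta)=\mathcal D\gamma(\theta)+o(|\theta|^{-2})$ as $|\theta|\to\infty$.*

**PROOF.** Lemma 2 with $a=1$ gives $|Q_1\gamma-\frac12\gamma^t\mathscr L\gamma|\le\Gamma_1+u$, with $u$ bounded and $o(w^2)$. The right side equals $\operatorname{div}(\nu*F_1+Hu)$. By Lemma 1 and (2.4), part (i) holds with $\zeta=|R_1\gamma|+|\nu*F_1+Hu|$. Part (ii) is Lemma 3 with $a=1$. □

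Under Assumptions 1 through 4, the error in (1.1) can be of larger order than $\mathcal D\gamma$ itself (see Section 3C). The next lemma shows that a negligible change of the estimator removes its harmful part.

**LEMMA 4.** *Let $\alpha_0,\varepsilon>0$. For all sufficiently large $a$, depending only on $\alpha_0$, $\varepsilon$, $f$ and $L$, the following holds. Let $\mathcal G$ be a uniformly regular family of fields of norm at most $\alpha_0$. Then there is a function $e$, with $0\le e\le\varepsilon$ and $e(x)\to0$ as $|x|\to\infty$, such that to each $g\in\mathcal G$ there corresponds a $C^\infty$ field $h$ with*

$$|h-\nu*g|\le ew,\qquad\Delta_h^a\le\mathcal D(\nu*g)+ew^2\quad\text{on }R^p .$$

**PROOF.** Choose $\alpha$ so that $\|u\|\le\alpha_0+1$ implies $\|\nu*u\|\le\alpha$ and $\|J_{\nu*u}\|\le\alpha$. Form $\Gamma_a$ and $F_a$ with this $\alpha$.

By Lemma 1, the operator $V_au=B_0R_a(\Phi*u)$ has norm at most $K\varepsilon_a$. For large $a$, the series

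$$u=\sum_{n\ge0}(-V_a)^n(g-B_0F_a) \tag{2.6}$$

therefore converges in $\|\cdot\|$. Its sum satisfies

$$M^tu+R_a(\Phi*u)=M^tg-F_a, \tag{2.7}$$

and

$$\|u-g\|\le K(\varepsilon_a+a^{-1})\le1. \tag{2.8}$$

For fixed $a$, the family $\{u-g:g\in\mathcal G\}$ is uniformly negligible. Indeed, $F_a$ is negligible, each term of (2.6) with $n\ge1$ is uniformly negligible by Lemma 1, and the norms of the terms decrease geometrically.

Put $h=\nu*u$. Apply the identity of Lemma 1 to $\Phi*u$ and convolve with $\nu$. Since $T_a$ commutes with convolution and $\nu*\Phi=\nu$, this gives

$$T_ah=\operatorname{div}\big(\nu*\{M^tu+R_a(\Phi*u)\}\big)=\operatorname{div}\big(M^t(\nu*g)\big)-\Gamma_a ,$$

by (2.7) and (2.4). Both ends are continuous, so equality holds at every point. Hence

$$\Delta_h^a-\mathcal D(\nu*g)=\big\{Q_ah-\tfrac12h^t\mathscr Lh-\Gamma_a\big\}+\tfrac12\big\{h^t\mathscr Lh-(\nu*g)^t\mathscr L(\nu*g)\big\}. \tag{2.9}$$

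The second term is at most $Kw|h-\nu*g|$, and $h-\nu*g=\nu*(u-g)$. By (2.8), $|h-\nu*g|/w$ is uniformly small when $a$ is large. For fixed $a$ it tends to zero at infinity, uniformly over $\mathcal G$.

Lemma 2 is applied twice to the first term of (2.9).

First, since $\|J_h\|\le\alpha$, condition (2.5) holds along every sequence with $a\to\infty$. So the positive part of the first term, divided by $w^2$, tends to zero as $a\to\infty$, uniformly over all $\theta$ and all $h$ with $\|h\|,\|J_h\|\le\alpha$.

Second, for fixed $a$ the fields $h$ form a uniformly regular family, so (2.5) holds along every sequence with $|\theta|\to\infty$. The same ratio therefore tends to zero at infinity, uniformly over $\mathcal G$.

Take for $e$ the supremum over $\mathcal G$ of the larger of $|h-\nu*g|/w$ and $w^{-2}(\Delta_h^a-\mathcal D(\nu*g))^+$. □

The main theorem can now be given.

**THEOREM 2.** *Suppose Assumptions 1 through 4 hold, and let $\delta(x)=x+\gamma(x)$ with $\gamma$ regular. The following are equivalent.*

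(a) *For every $\varepsilon>0$ there is a $T>0$ such that, for all test functions supported in $\{|x|>T\}$,*

$$\langle\mathcal D\gamma,\phi\rangle\le\varepsilon\int\frac{|\nabla\phi(x)|}{|x|}\,dx . \tag{2.10}$$

(b) *$\delta$ is equivalent to a tail minimax estimator.*

(c) *$\delta$ is equivalent to a $C^\infty$ estimator $\delta^*$ with $\Delta_{\delta^*}(\theta)<0$ for every $\theta\in R^p$.*

*More generally, let $U\ge0$ be continuous on $R^p\setminus\{0\}$ and homogeneous of degree $-2$. The equivalence persists if $\mathcal D\gamma$ is replaced by $\mathcal D\gamma+U$ in* (a), *and the estimators in* (b) *and* (c) *are required also to satisfy*

$$\Delta(\theta)\le-U(\theta)+o(|\theta|^{-2}). \tag{2.11}$$

Condition (a) involves no derivative of $\gamma$. When $\phi$ approximates the indicator of a region, it bounds the outward flux of $M^t\gamma$ plus the integral of $\frac12\gamma^t\mathscr L\gamma$ over the region. By Lemma 1(i), it holds whenever $\mathcal D\gamma\le o(|x|^{-2})$ at infinity.

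**PROOF.** The general statement is proved; the first is the case $U=0$. It is clear that (c) implies (b).

*(b) implies (a).* Let $x+\gamma'(x)$ be the estimator in (b). Then $\gamma'$ is regular. By Theorem 1(i) and (2.11), test functions supported far from zero satisfy

$$\langle\mathcal D\gamma'+U,\phi\rangle\le\int\zeta|\nabla\phi|+\int u_1\phi ,$$

where $\zeta$ is negligible and $u_1$ is bounded and $o(w^2)$. Also

$$\mathcal D\gamma-\mathcal D\gamma'=\operatorname{div}\big(M^t(\gamma-\gamma')\big)+u_2,$$

with $u_2$ bounded and $o(w^2)$. Since $\int u_i\phi=-\int\nabla\phi^tHu_i$, Lemma 1(i) gives (a).

*(a) implies (c).* There are three steps.

*Step 1: reduction to a differential inequality.* The argument is a continuous max-flow min-cut duality; compare Strang (1983). Let $\varepsilon$ and $T$ be as in (a). The fields $\xi$ on $\{|x|>T\}$ with $|\xi|\le\varepsilon/|x|$ form a convex, weak\* compact subset of $L^\infty$. The function

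$$(\xi,\phi)\mapsto\langle\mathcal D\gamma+U,\phi\rangle+\int\xi^t\nabla\phi$$

is affine in each variable and continuous in $\xi$. By (a), its minimum over $\xi$ is nonpositive for every $\phi$. The minimax theorem of Fan (1953) states that $\min\sup=\sup\min$ for a convex-concave function that is lower semicontinuous in the minimizing variable, when that variable ranges over a compact set. Hence a single $\xi$ satisfies $\mathcal D\gamma+U\le\operatorname{div}\xi$ on $\{|x|>T\}$.

Apply this with $\varepsilon=1/j$ to obtain $\xi_j$ and $T_j$, where we may take $T_{j+1}\ge4T_j$. Let $\vartheta$ be smooth and nondecreasing, equal to 0 on $[0,3/2]$ and to 1 on $[2,\infty)$. Put

$$\chi_j(x)=\vartheta(|x|/T_j)-\vartheta(|x|/T_{j+1}).$$

These functions are nonnegative, sum to 1 on $\{|x|\ge2T_1\}$, have bounded overlap, and satisfy $|\nabla\chi_j|\le K/|x|$. So $\xi=\sum_j\chi_j\xi_j$ is negligible, and on $\{|x|>2T_1\}$,

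$$\mathcal D\gamma+U\le\operatorname{div}\xi-\sum_j\nabla\chi_j^t\xi_j=\operatorname{div}\xi+o(|x|^{-2}).$$

Replacing $\gamma$ by $\gamma-B_0\xi$ gives an equivalent estimator, and changes $\frac12\gamma^t\mathscr L\gamma$ by $o(w^2)$. It may thus be assumed that, outside a compact set,

$$\mathcal D\gamma+U\le e_1(x)|x|^{-2},\qquad0\le e_1(x)\to0 .$$

Put $\gamma^a(x)=a\gamma(ax)$. For all large $a$, on $\{|x|>1\}$,

$$|\gamma^a|\le2\|\gamma\|w,\qquad\mathcal D\gamma^a+U\le4e_1(ax)\,w^2 . \tag{2.12}$$

*Step 2: extension to all of $R^p$.* Let $\sigma(x)=-bB_0x/(1+|x|^2)$. Then

$$\operatorname{div}(M^t\sigma)\le-\frac{b(p-2)}{1+|x|^2},\qquad\sigma^t\mathscr L\sigma\le\frac{Kb^2}{1+|x|^2}.$$

Fix $b>0$ so small that $\mathcal D\sigma\le-\frac12bw^2$.

Let $\lambda$ be smooth, with $0\le\lambda\le1$ and $\lambda=1$ on $\{|x|\le2\}$, and put $g_\lambda=\lambda\sigma+(1-\lambda)\gamma^a$. Then $\|g_\lambda\|\le\alpha_0=\|\sigma\|+2\|\gamma\|$. Since $\mathscr L$ is nonnegative definite,

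$$\mathcal Dg_\lambda\le\lambda\mathcal D\sigma+(1-\lambda)\mathcal D\gamma^a+\nabla\lambda^tM^t(\sigma-\gamma^a). \tag{2.13}$$

By (2.12) there is a $\kappa\in(0,1]$, independent of $a$, such that the last term is at most $\frac18b\lambda w^2$ whenever $|\nabla\lambda|\le\kappa\lambda w$. Let $\mathcal C$ be the set of all such $\lambda$ that are positive and tend to zero at infinity.

Every function $e_2$ with $0\le e_2\le1$ and $e_2\to0$ is dominated by a member of $\mathcal C$. To see this, choose $2<s_0<s_1<\cdots$ with $e_2\le2^{-j-1}$ on $\{|x|\ge s_j\}$. Let $\lambda$ be radial, equal to 1 up to radius $s_0$, and falling smoothly from $2^{-j}$ to $2^{-j-1}$ on $[s_j,s_{j+1}]$. The gradient bound can be met if the ratios $s_{j+1}/s_j$ are large enough.

For $\lambda\in\mathcal C$ we have $\lambda(x-y)\ge\exp(-|y|)\lambda(x)$. Therefore

$$\nu*(\lambda w^2)\ge c_\nu\lambda w^2,\qquad c_\nu=\int\nu(y)\exp(-|y|)(1+|y|)^{-2}dy\in(0,1). \tag{2.14}$$

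*Step 3: correction.* Put $\varepsilon=bc_\nu/8$. Fix $a$ so large that (2.12) holds, that $4e_1(ax)\le\varepsilon$ for $|x|>1$, and that Lemma 4 applies with $\alpha_0$ and $\varepsilon$. The family $\{g_\lambda:\lambda\in\mathcal C\}$ is uniformly regular, because $\sigma$ and $\gamma^a$ are regular and $|\nabla\lambda|\le w$. Lemma 4 thus supplies a function $e$ that does not depend on $\lambda$.

Now choose $\lambda\in\mathcal C$ with $\varepsilon\lambda\ge e$ everywhere and $\varepsilon\lambda(x)\ge4e_1(ax)$ for $|x|>1$. By (2.12) and (2.13),

$$\mathcal Dg_\lambda\le-\tfrac14b\lambda w^2-(1-\lambda)U\quad\text{on }R^p .$$

Jensen's inequality gives $\mathcal D(\nu*g_\lambda)\le\nu*\mathcal Dg_\lambda$. Let $h$ be the field that Lemma 4 assigns to $g_\lambda$. Using (2.14),

$$\Delta_h^a\le-\tfrac14bc_\nu\lambda w^2-\nu*\{(1-\lambda)U\}+ew^2\le-\varepsilon\lambda w^2-\nu*\{(1-\lambda)U\}. \tag{2.15}$$

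Define $\delta^*(x)=x+a^{-1}h(x/a)$. By (2.15), $\Delta_{\delta^*}<0$ everywhere. By homogeneity and dominated convergence, $\nu*\{(1-\lambda)U\}=U+o(w^2)$ at infinity, which gives (2.11). Finally,

$$h-\gamma^a=(h-\nu*g_\lambda)+(\nu*g_\lambda-g_\lambda)+\lambda(\sigma-\gamma^a),$$

and each of the three terms is negligible. So $\delta^*$ is equivalent to $\delta$. □

With a strict margin and Assumption 5, the tail need not be altered at all.

**THEOREM 3.** *Suppose Assumptions 1 through 5 hold, $\gamma$ is smooth at infinity, and $\limsup_{|x|\to\infty}|x|^2\mathcal D\gamma(x)<0$. Then there is an estimator $\delta^*$, equal to $x+\gamma(x)$ outside a compact set, with $\Delta_{\delta^*}(\theta)<0$ for every $\theta$.*

**PROOF.** Take $\sigma$ and $\gamma^a(x)=a\gamma(ax)$ as above. There is a $b_1>0$ such that $\mathcal D\sigma\le-b_1w^2$ everywhere and, for all large $a$, $\mathcal D\gamma^a\le-b_1w^2$ on $\{|x|>1\}$.

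Fix a smooth, compactly supported $\lambda$ with $0\le\lambda\le1$ and $\lambda=1$ on $\{|x|\le2\}$. Choose it with $\sup|\nabla\lambda|/w$ so small that the last term of (2.13) is at most $\frac12b_1w^2$. This is possible because $\int^\infty dr/(1+r)$ diverges. Then $g^a=\lambda\sigma+(1-\lambda)\gamma^a$ has norm bounded in $a$, and $\mathcal Dg^a\le-\frac12b_1w^2$.

Since $\gamma$ is smooth at infinity, the first and second derivatives of $g^a$ are bounded by $o(a)w$ and $o(a)w^2$ as $a\to\infty$, uniformly on $R^p$. Lemma 3 therefore applies along every sequence with $a\to\infty$, so

$$\sup_\theta w^{-2}|\Delta^a_{g^a}-\mathcal Dg^a|\to0 .$$

For large $a$, take $\delta^*(x)=x+a^{-1}g^a(x/a)$. □

Berger's proof of his Theorem 2 verifies these hypotheses on $\gamma$. Theorem 3 thus applies to every estimator of that theorem. When $r$ in (1.2) has a limit, Theorem 2 gives a complete answer, with no smoothness or monotonicity of $r$.

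**COROLLARY 1.** *Suppose Assumptions 1 through 4 hold. Let $\gamma$ be bounded and of the form* (1.2) *for large $|x|$, with $C$ positive definite and $r(x)\to c>0$. Then $\delta$ is equivalent to a minimax estimator if and only if*

$$N=\operatorname{tr}(M^tB)\,C-CM^tB-B^tMC-\tfrac12c\,B^t\mathscr LB$$

*is nonnegative definite. In particular, if $\mathscr L$ is positive definite, $B=B_0$ and $C=C_0=B_0^t\mathscr LB_0$, the condition is $c\le2(p-2)$.*

**PROOF.** Passing to an equivalent estimator, assume $r(x)=c$ for large $|x|$. Then $\gamma$ is regular, and for large $|x|$,

$$\mathcal D\gamma=-c\,x^tNx/(x^tCx)^2 .$$

If $N$ is nonnegative definite, (a) holds. Otherwise, take a nonzero test function $\phi$ supported, away from zero, in the cone where $x^tNx<0$. Both sides of (2.10), evaluated at $\phi(x/s)$, are proportional to $s^{p-2}$ for large $s$, and the left side is positive. So (a) fails for small $\varepsilon$. In the special case, $N=(p-2-c/2)C_0$. □

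**COROLLARY 2.** *Suppose Assumptions 1 through 4 hold and $\mathscr L$ is positive definite. Over all estimators with regular $\gamma$, the smallest possible value of*

$$\limsup_{|\theta|\to\infty}\ (\theta^tC_0\theta)\,\Delta_\delta(\theta)$$

*is $-(p-2)^2/2$. It is attained by a minimax estimator.*

**PROOF.** For $B=B_0$, $C=C_0$ and $c=p-2$, we have $\mathcal D\gamma=-U$ at infinity, with $U=(p-2)^2/(2x^tC_0x)$. Theorem 2 provides a minimax estimator satisfying (2.11).

Conversely, suppose $\gamma$ is regular and $\Delta_\delta\le-\tau/(\theta^tC_0\theta)$ for large $|\theta|$, where $\tau>0$. Then (a) holds with $U=\tau/(x^tC_0x)$. For $\chi\in C_c^\infty(R^p\setminus\{0\})$, completing the square in $M^t\gamma$ gives

$$\langle\mathcal D\gamma,\chi^2\rangle\ge-2\int\nabla\chi^tC_0^{-1}\nabla\chi .$$

Use (a) with $\phi=\chi(x/s)^2$, let $s\to\infty$ and then $\varepsilon\to0$, and substitute $y=C_0^{1/2}x$. This yields

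$$\tfrac12\tau\int\chi^2|y|^{-2}dy\le\int|\nabla_y\chi|^2dy\quad\text{for all such }\chi .$$

The best constant in this inequality, which is Hardy's, is $(p-2)^2/4$. Hence $\tau\le(p-2)^2/2$. □

## 3. Applications

The assumptions are now verified for two kinds of loss, and the need for the correction in Theorem 2 is demonstrated.

**A.** *Losses that are smooth away from zero.* Let $L$ be $C^2$ on $R^p\setminus\{0\}$, let $\psi=\nabla L$, and put

$$\Lambda_\beta(z)=\sup\{|\nabla^2L(z+y)|:|y|\le\min(\beta,|z|/2)\}.$$

**LEMMA 5.** *Suppose $M$ is nonsingular and, for every $\beta$,*

$$E(1+|Z|)\{|\psi(Z)|+\Lambda_\beta(Z)\}<\infty. \tag{3.1}$$

*Unless $L$ is $C^2$ at zero, suppose also that, as $t\to0$,*

$$P(|Z|\le t)=o(t^2),\qquad E[|\psi(Z)|;|Z|\le t]=o(t). \tag{3.2}$$

*Then Assumptions 1 through 4 hold, with $\mathscr L=E\nabla^2L(Z)$. If* (3.1) *holds with $1+|Z|^2$ in place of $1+|Z|$, Assumption 5 holds as well.*

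**PROOF.** Let $|c|,|c'|\le t\le\beta$. For $|z|>2t$, the mean value theorem gives

$$|\rho(z,c)-\rho(z,c')|\le t\,|c-c'|\,\Lambda_\beta(z),$$

and $\rho(z,0)=0$. If $L$ is $C^2$ at zero, the same bound holds for $|z|\le2t$ with a constant in place of $\Lambda_\beta$. Otherwise, $|\rho(z,c)|\le K+t|\psi(z)|$ on $\{|z|\le2t\}$. This region meets only finitely many cubes, and by (3.2) its contribution to the expectations is $O(t^2)$ on $(0,\beta]$ and $o(t^2)$ as $t\to0$.

Assumptions 3 and 4 follow, as does Assumption 5 under the stronger condition. Taylor's formula and dominated convergence give the expansion in Assumption 2. The remaining conditions hold because $\delta_0$ is best invariant. □

Berger's Assumption 6(b) gives $\Lambda_\beta\le K(1+|\nabla^2L|+|\nabla^3L|)$. His Assumption 5 then gives (3.1) with $1+|Z|^2$. His Assumption 7 gives (3.2), and his Assumption 4 makes $M$ nonsingular. So Theorem 1(ii) contains his Theorem 1, and Theorems 2 and 3 hold throughout his setting.

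If $L(x)=\ell(|x|)$ with $\ell'>0$ on $(0,\infty)$, then $M=E[\ell'(|Z|)ZZ^t/|Z|]$ is positive definite. For $L(x)=|x|^q$, $q>0$, assume that $f$ is bounded near zero when $q<2$. Then (3.1) reduces to $E|Z|^q<\infty$, and (3.2) holds when it is needed. Theorem 2 therefore requires only that $\delta_0$ have finite risk. For $L(x)=|x|^2/(1+|x|^2)$, the gradient is $O(|x|^{-3})$ and the Hessian is $O(|x|^{-4})$, so no moments are required.

**B.** *Absolute error loss.* Let $L(x)=\sum_i|x_i|$, which fails to be differentiable on whole hyperplanes. Suppose the $Z_i$ are independent, with median zero, finite means, and densities $f_i$ that are continuous and positive at zero. Take $\psi_i(z)=\operatorname{sgn}z_i$. For $|c|,|c'|\le t$,

$$|\rho(z,c)-\rho(z,c')|\le2|c-c'|\sum_i1_{\{|z_i|\le t\}}.$$

Since $P(|Z_i|\le t)\le Kt$, Assumption 4 holds. By independence,

$$\mu_k\le K\sum_i1_{\{|k_i|\le\beta+1\}}\prod_{j\ne i}P(k_j\le Z_j<k_j+1),$$

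which gives Assumption 3. Assumptions 1 and 2 hold with $M=\operatorname{diag}(E|Z_i|)$ and $\mathscr L=\operatorname{diag}(2f_i(0))$. Assumption 5 holds if the variances are finite.

Suppose the $Z_i$ are also identically distributed, and let $s>0$. By Corollary 1, a minimax estimator with bounded $\gamma$ and tail $(1-s/|x|^2)x+o(|x|^{-1})$ exists if and only if

$$s\le(p-2)E|Z_1|/f_1(0).$$

The orders of the moments of $Z$ required in the examples of A and B are as follows.

| Loss | Berger (1976) | Theorems 1(ii) and 3 | Theorem 2 |
|---|---|---|---|
| $\lvert x\rvert^q$ | $\max(3,q+2)$ | $q+1$ | $q$ |
| $\lvert x\rvert^2/(1+\lvert x\rvert^2)$ | 3 | none | none |
| $\sum_i\lvert x_i\rvert$ | not covered | 2 | 1 |

**C.** *The correction cannot be omitted.* Let $L(x)=|x|^2$. Berger (1976) observed that for $f(x)\propto\exp(-|x|)$, the positive part estimator with $c=2(p-2)$ is not tail minimax. By Corollary 1 it is nevertheless equivalent to a minimax estimator. Without a third moment, the same can happen for every $c\in(0,2(p-2)]$.

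**THEOREM 4.** *Let $L(x)=|x|^2$. There is a smooth, positive, symmetric density, with covariance a multiple of the identity and $E|Z|^s<\infty$ for all $0<s<3$, having the following property. Suppose $\|\gamma\|<\infty$, $\gamma$ is not almost everywhere zero, and outside a compact set $\gamma$ is $C^1$ with $J_\gamma=O(|x|^{-2})$. Then*

$$\limsup_{|\theta|\to\infty}|\theta|^2\Delta_\delta(\theta)=+\infty .$$

**PROOF.** Let $Z=Y+V$, with $V$ standard normal and independent of $Y$. For each $j\ge1$ and each of the $2p$ signed coordinate vectors $v$, let

$$P(Y=4^jv)=\pi_j=p^{-1}j\,64^{-j}.$$

Put the remaining mass at zero. The stated properties of the density are immediate.

Let $\bar\gamma(x)=E\gamma(x+V)$. Then $|\bar\gamma|\le Kw$ and $|J_{\bar\gamma}|\le Kw^2$. Dropping the nonnegative term $E|\gamma(X)|^2$ and integrating by parts in $V$ gives

$$\tfrac12\Delta_\delta(\theta)\ge E\big[Y^t\bar\gamma(\theta+Y)+\operatorname{div}\bar\gamma(\theta+Y)\big]. \tag{3.3}$$

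Normal convolution is injective on bounded functions, so $v^t\bar\gamma(y)>0$ for some $y$ and some signed coordinate vector $v$. Take $\theta_n=y-4^nv$, and divide the values of $Y$ in (3.3) into three groups.

(i) The value $4^nv$ contributes $\pi_n\{4^nv^t\bar\gamma(y)+O(1)\}$. This is asymptotic to a positive multiple of $n16^{-n}$.

(ii) The values with $|Y|\le4^{n-1}$ have zero first moment by symmetry, so $\bar\gamma(\theta_n)$ may be subtracted from $\bar\gamma(\theta_n+Y)$. The bound on $J_{\bar\gamma}$ and $E|Y|^2<\infty$ then show that they contribute $O(16^{-n})$.

(iii) For large $n$, every other value satisfies $|\theta_n+Y|\ge|Y|/2$. These values contribute $O(\sum_{j\ge n}\pi_j)=O(n64^{-n})$.

Since $|\theta_n|^2\sim16^n$, it follows that $|\theta_n|^2\Delta_\delta(\theta_n)\to\infty$. □

For this density, Theorem 1(ii) fails, and no estimator $(1-s/|x|^2)^+x$ with $s>0$ is tail minimax. The third moment in Theorem 1(ii) thus cannot be replaced by any moment of lower order. Assumptions 1 through 4 do hold, however. If the covariance is $mI$, Corollary 1 shows that such an estimator is within $o(|x|^{-1})$ of a minimax estimator exactly when $s\le2(p-2)m$.
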